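# Triple Changes with Many Small States: Identification Limits and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple changes estimator of Akbari and Kiyavash lets every state follow its own nonlinear trend, provided that the drift between eligible and ineligible individuals is common to all states. Its theory covers two states with large samples. We study $S$ adopting and $S$ control states with $m$ observations per cell. For every fixed $m$, neither the drift nor the average effect on the treated is identified in general, even from infinitely many states. When densities have $k$ bounded derivatives, the identified set for the average effect has worst-case width of exact order $m^{-(2k+1)}$. For all $S$ and $m$, with $N=Sm$, the minimax error is of exact order
$$N^{-1/2}+\big(m\min\{m,\log(eN)\}\big)^{-(2k+1)/2}.$$
At the smoothness level of the original paper, root-$N$ estimation is therefore possible exactly when $S=O(m^2\log^3(em))$. Averaging the original estimator requires $S=O(m)$. We also obtain matching bounds for the whole counterfactual distribution.

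## 1 Introduction

Difference-in-differences evaluates a policy by borrowing the time trend of a group that did not receive it. Two refinements are widely used. The *triple difference* (Gruber, 1994; Olden and Møen, 2022) allows eligible and ineligible individuals to have different average trends, and measures the gap in a state without the policy. *Changes-in-changes* (CiC; Athey and Imbens, 2006) replaces the average trend by a monotone map and recovers the counterfactual distribution.

Akbari and Kiyavash (2024) combined the two. Let $T_{s,d}$ be the increasing map that carries the distribution of untreated outcomes from the first period to the second, in state $s$ and eligibility group $d$. Their *triple changes* model requires the drift
$$T^*=T_{s,1}\circ T_{s,0}^{-1}\tag{1}$$
to be the same in every state. They prove identification and asymptotic normality with one adopting state and one control state.

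Condition (1) makes sense for any number of states, and a "state" may be a county, a school district or a hospital. A survey then contains only a few individuals from each. We ask whether many small states can substitute for a few large ones.

For both parents of triple changes, they can. State-level differences of means are unbiased, so the triple difference can average them. CiC assumes one trend map for all groups, so it can pool their observations. For triple changes, pooling is inconsistent and averaging leaves a bias of order $1/m$ (Remarks 2.1 and 3.3). Each state contributes an infinite-dimensional incidental parameter in the sense of Neyman and Scott (1948).

Existing extensions of CiC do not cover this setting. Chen and Feng (2023) allow many groups that differ through a scalar unobservable, and their estimator needs large groups. Sun and Tchetgen Tchetgen (2025) adjust for covariates through consistently estimated nuisance functions. The panel data literature offers bias corrections (Hahn and Newey, 2004), exact and approximate elimination of fixed effects (Bonhomme, 2012; Dhaene and Weidner, 2023), and bounds that shrink with panel length (Chernozhukov et al., 2013), all for other models.

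The closest technical precedent is the estimation of a distribution of coin biases from $S$ coins tossed $m$ times each. Tian et al. (2017) and Vinayak et al. (2019) found the rates $1/m$ and $1/\sqrt{m\log S}$ there, and the same two scales appear below. Their lower bounds do not transfer. Their target is the mixing distribution itself, whereas our drift must be exactly the same in every state.

Our contributions are the following.

- We prove that no finite cell size identifies the drift over the whole model. We find the exact worst-case order of the identified sets for the drift, the counterfactual distribution and the average effect.
- We show that observationally equivalent drifts must cross at least $m$ times. This gives point identification within restricted families.
- We construct estimators from within-state ranks and prove that they are minimax optimal up to constants, for every number of states and every cell size.

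Section 1.1 sets up the model. Section 2 treats identification, Section 3 treats estimation, and Section 4 lists open questions. The proofs are in the appendices.

### 1.1 Causal model

Outcomes lie in $[0,1]$. Each state $s$ has four cells, indexed by eligibility $d\in\{0,1\}$ and time $t\in\{0,1\}$. States belong to a control arm ($a=0$) or an adopting arm ($a=1$). Only the cell $(d,t)=(1,1)$ of an adopting state is treated, and the distribution of its observed outcome is unrestricted.

Let $F_{sdt}$ be the distribution function (cdf) of the untreated outcome. We take it to be an increasing homeomorphism of $[0,1]$, and put $T_{s,d}=F_{sd1}^{-1}\circ F_{sd0}$. Any such cdfs arise from monotone production functions: use a uniform latent variable and $h_{s,d}(\cdot\,;t)=F_{sdt}^{-1}$. Write
$$\gamma_s=F_{s10}\circ F_{s00}^{-1},\qquad F_s=F_{s01},\qquad G_s=F_{s11}.$$
Thus $\gamma_s$ is the cdf of an eligible individual's baseline rank among the ineligible.

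**Assumption 1 (Sampling).** A state in arm $a$ supplies $m_a\ge1$ draws from each cell. Given the states, all draws are independent.

We denote the draws from cells $(0,0),(1,0),(0,1),(1,1)$ by $X_i,X_i',Y_i,Y_i'$, respectively.

**Assumption 2 (Common drift).** Equation (1) holds with one map $T^*$ for all states. Equivalently,
$$G_s\circ T^*=\gamma_s\circ F_s.\tag{2}$$

Fix an integer $k\ge1$ and a number $L\ge2$. Put $\|w\|_{C^r}=\max_{0\le j\le r}\|w^{(j)}\|_\infty$. Let $\mathcal D$ be the convex set of $\Phi\in C^{k+1}[0,1]$ with $\Phi(0)=0$, $\Phi(1)=1$, $\Phi'\ge1/L$ and $\|\Phi\|_{C^{k+1}}\le L$.

**Assumption 3 (Smoothness).** In every state, $\gamma_s,F_s\in\mathcal D$. In every control state, $G_s\in\mathcal D$.

The density condition of Akbari and Kiyavash (2024), imposed uniformly over states, implies Assumption 3 with $k=1$. The state's own trend $T_{s,0}$ is left unrestricted.

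A *model* is a pair $(\Pi_0,\Pi_1)$ of probability distributions over control and adopting states that satisfy these assumptions. Let $\mu$ be the mean outcome of the treated cell, averaged over $\Pi_1$. The estimands are the counterfactual cdf and the average effect on the treated:
$$H=\int G_s\,d\Pi_1(s),\qquad \tau=\mu-\int_0^1(1-H(y))\,dy.$$
We measure errors in $H$ by the $L^1$ norm, which is the Wasserstein-1 distance. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $L$.

## 2 Identification from Small Cells

Define
$$\Psi_a=\int\gamma_s\circ F_s\,d\Pi_a(s),\qquad \bar G=\int G_s\,d\Pi_0(s).$$
Averaging (2) in each arm gives $\bar G\circ T^*=\Psi_0$ and $H\circ T^*=\Psi_1$. Hence
$$T^*=\bar G^{-1}\circ\Psi_0,\qquad H=\Psi_1\circ\Psi_0^{-1}\circ\bar G.\tag{3}$$
The functions $\Psi_0,\Psi_1,\bar G$ belong to $\mathcal D$. The difficulty is that $\gamma_s\circ F_s$ must be formed within each state before averaging.

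**Remark 2.1 (Pooling).** Take two control states with a common strictly convex $\gamma$, with $F_\pm(y)=y\pm y(1-y)/4$, and with $G_\pm=\gamma\circ F_\pm$. Give both states $F_{s00}=\mathrm{Id}$. Each has drift $\mathrm{Id}$. After pooling with equal weights, the baseline rank cdf is $\gamma$ and the second-period ineligible cdf is $\mathrm{Id}$. Jensen's inequality gives $\bar G>\gamma$ on $(0,1)$, so the pooled drift $\bar G^{-1}\circ\gamma$ lies strictly below the identity. Merging control states, as in the Medicaid application of Akbari and Kiyavash (2024), therefore rests on an assumption about the merged population that does not follow from (1) for its parts.

Call two models *observationally equivalent* if, in each arm, the $4m_a$ observations from a randomly drawn state have the same joint law. These laws are all that infinitely many states can reveal.

**Theorem 2.2.** *Under Assumptions 1–3, for all $m_0,m_1\ge1$,*
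$$\begin{aligned}
\sup\|T^*-\tilde T^*\|_1&\asymp m_0^{-(k+1)},\\
\sup\|H-\tilde H\|_1&\asymp m_0^{-(k+1)}+m_1^{-(k+1)},\\
\sup|\tau-\tilde\tau|&\asymp m_0^{-(2k+1)}+m_1^{-(2k+1)},
\end{aligned}$$
*where the suprema run over pairs of observationally equivalent models. The lower bounds in $m_0$ hold even if there is a single adopting state whose four observed distributions are known.*

**Remark 2.3.** The lower bound uses two drifts that oscillate around the identity with opposite phases. A random state trend shifts the baseline outcomes and conceals the phase. Densities with compactly supported Fourier transforms make the concealment exact. Yellott (1980) used a related Fourier argument to exhibit distinct Thurstone models with the same ranking probabilities.

### 2.1 Restricted drifts

Some oscillation is necessary for identification to fail. We say that a function changes sign at least $n$ times if it takes alternating strict signs at $n+1$ increasing points.

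**Proposition 2.4.** *Under Assumptions 1 and 2, if two observationally equivalent models have different drifts, then $T^*-\tilde T^*$ changes sign at least $m_0$ times.*

For example, one observation per cell identifies the drift within any pointwise ordered family. Also, $m_0$ observations identify it among polynomials of degree at most $m_0+1$, because two drifts always agree at $0$ and $1$. The proof gives explicit moment conditions free of the state effects, in the spirit of Bonhomme (2012).

## 3 Estimation

Now arm $a$ consists of $S_a$ fixed states, and $\Pi_a$ is the uniform distribution on them. In particular, $\tau$ is the average effect in the sampled adopting states. Put
$$N_a=S_am_a,\qquad \ell_a=\min\{m_a,\log(eN_a)\},\qquad \kappa_a=\sqrt{m_a\ell_a}.$$

### 3.1 The estimator

We approximate $\gamma_s$ by a polynomial and estimate the resulting expression without bias. This strategy comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011).

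Fix a state with cell size $m$. For a polynomial $P(u)=\sum_{i\le m}\alpha_iu^i$, define
$$P^\sharp(l)=\sum_{i\le m}\alpha_i\binom li\Big/\binom mi,\qquad l=0,\dots,m.$$
Then $\mathbb E P^\sharp(\mathrm{Bin}(m,u))=P(u)$. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $q_j(v)=\int_v^1p_j$. Form the within-state counts
$$V_i=\#\{l:X_l\le X_i'\},\qquad W(y)=\#\{l:Y_l\le y\}.$$
For $1\le K\le m$, set
$$\hat c_{sj}=\frac1m\sum_{i=1}^mq_j^\sharp(V_i),\qquad \hat\psi_s(y)=\sum_{j=0}^{K-1}\hat c_{sj}\,p_j^\sharp(W(y)).\tag{4}$$

In arm $a$, use $K_a=\big\lceil\kappa_a/\sqrt{24(8k+5)}\,\big\rceil$, and let $\hat\Psi_a$ be the average of the $\hat\psi_s$. Let $\hat G$ be the empirical cdf of all $Y_i'$ in the control arm, and let $\hat\mu$ be the mean of all $Y_i'$ in the adopting arm.

Before using (3), we move these estimates into $\mathcal D$. For $r\in\{0,k\}$, define
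$$\|g\|_{(r)}=\sup\Big\{\int_0^1gw:\ w\in C^r[0,1],\ \|w\|_{C^r}\le1\Big\}.$$
Then $\|g\|_{(0)}=\|g\|_1$ and $|\int g|\le\|g\|_{(r)}\le\|g\|_2$. Let $\check\Psi_0,\check\Psi_1,\check G$ be elements of $\mathcal D$ nearest to $\hat\Psi_0,\hat\Psi_1,\hat G$ in this norm, up to a tolerance $1/N_a$ for the relevant arm. A finite net of $\mathcal D$ gives a measurable choice. Finally, set
$$\hat H_r=\check\Psi_1\circ\check\Psi_0^{-1}\circ\check G,\qquad \hat\tau=\hat\mu-\int_0^1(1-\hat H_k).$$

### 3.2 Minimax rates

**Theorem 3.1.** *Under Assumptions 1–3, for all $S_0,S_1,m_0,m_1\ge1$,*
$$\begin{aligned}
\inf_{\hat H}\sup\mathbb E\|\hat H-H\|_1&\asymp\sum_{a=0,1}\Big(N_a^{-1/2}+\kappa_a^{-(k+1)}\Big),\\
\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|&\asymp\sum_{a=0,1}\Big(N_a^{-1/2}+\kappa_a^{-(2k+1)}\Big).
\end{aligned}$$
*The infima run over all estimators and the suprema over all admissible choices of the states. The estimators $\hat H_0$ and $\hat\tau$ of Section 3.1 attain these rates.*

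The average effect has the faster rate because its bias is controlled by a product of two approximation errors. This is an instance of the small bias phenomenon discussed by Newey et al. (2004). The lower bound shows that no further cancellation is possible.

**Corollary 3.2.** *Consider a sequence of designs with $S_0=S_1=S$, $m_0=m_1=m$ and $N=Sm$. The minimax risk for $\tau$ is $O(N^{-1/2})$ if and only if*
$$S=O\big(m^{2k}\log^{2k+1}(em)\big).$$
*For $H$, the condition is $S=O\big(m^k\log^{k+1}(em)\big)$.*

**Remark 3.3 (Averaging).** Suppose all cells are uniform, so that $\tau=0$. The estimator of Akbari and Kiyavash (2024) composes three independent empirical quantile–quantile maps. Each has expectation $my/(m+1)$ at $y$, because the $l$-th uniform order statistic has mean $l/(m+1)$. The bias is thus exactly
$$\tfrac12\big[1-(m/(m+1))^3\big]\asymp1/m.$$
Averaging over pairs of states leaves this unchanged, so a root-$N$ rate needs $m$ of order at least $N^{1/2}$. For $k=1$, Corollary 3.2 lowers the required order to $N^{1/3}/\log N$.

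**Remark 3.4 (Known drift).** The lower bounds for arm $1$ use $T^*=\mathrm{Id}$. In that case $H=\Psi_1$ and no control arm is needed. The terms with $a=1$ are therefore also the minimax rates for ordinary CiC with a separate trend in each of many strata.

**Remark 3.5 (Smooth trends).** Suppose $\log(eN_a)\le m_a$ in both arms and $L$ is large enough. Then Theorem 3.1 remains true if every $F_{sdt}$ is also required to lie in $\mathcal D$. This is verified in Appendix C. In the exact non-identification examples, each state has smooth positive densities, but the bounds on its baseline densities are not uniform over states.

## 4 Concluding Remarks

In the triple changes model, additional states substitute fully for larger cells up to the threshold of Corollary 3.2. Beyond it they improve the worst-case error only logarithmically, until the error reaches the identification limit of Theorem 2.2.

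Three questions remain open. We do not know whether exact non-identification persists when state trends are uniformly smooth. Our estimators use $k$ and $L$, and we have not studied adaptation or limit distributions. Finally, the results concern repeated cross-sections, and following the same individuals over time may change the rates.

# Appendices

Appendix A collects the lemmas for the upper bounds. Appendix B builds the populations used in the lower bounds. Appendix C proves the results of the main text.

## A Preliminary Lemmas

Let $\mathsf P_K$ be the orthogonal projection of $L^2[0,1]$ onto polynomials of degree less than $K$. Jackson's theorem (DeVore and Lorentz, 1993) gives, for $K\ge1$ and $r\ge0$,
$$\|g-\mathsf P_Kg\|_2\le C_rK^{-r}\|g\|_{C^r}.\tag{5}$$
For functions on $\{0,\dots,m\}$, write $\langle Q,R\rangle_m=(m+1)^{-1}\sum_lQ(l)R(l)$ and $|Q|_m^2=\langle Q,Q\rangle_m$.

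**Lemma A.1.** *Let $\lambda_j=\prod_{i=1}^j\frac{m+1+i}{m+1-i}$. For $0\le i,j\le m$,*
$$\langle p_i^\sharp,p_j^\sharp\rangle_m=\lambda_j\mathbf 1\{i=j\},\qquad 1\le\lambda_j\le e^{6j^2/m}.$$
*For $j<m$, we have $|q_j^\sharp|_m^2\le\lambda_{j+1}/(j+1)^2$.*

*Proof.* Let $\beta_l(u)=\binom mlu^l(1-u)^{m-l}$. The Legendre polynomials diagonalize the Bernstein–Durrmeyer operator (Derriennic, 1981): for $j\le m$,
$$(m+1)\sum_{l=0}^m\beta_l(u)\int_0^1\beta_lp_j=\lambda_j^{-1}p_j(u).$$
Also $p_j=\sum_lp_j^\sharp(l)\beta_l$, and the $\beta_l$ are linearly independent. Thus $p_j^\sharp(l)=\lambda_j(m+1)\int\beta_lp_j$, which gives $\langle p_i^\sharp,p_j^\sharp\rangle_m=\lambda_j\int p_ip_j$.

For $j\le m/2$, the inequality $\log\frac{1+x}{1-x}\le3x$ on $[0,1/2]$ gives $\log\lambda_j\le3j^2/m$. For $j>m/2$, we have $\lambda_j\le\lambda_m=\binom{2m+1}m\le4^m\le e^{6j^2/m}$.

Finally, $q_0(v)=1-v$, and for $j\ge1$ the Legendre derivative identity gives
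$$q_j=\frac1{2\sqrt{2j+1}}\Big(\frac{p_{j-1}}{\sqrt{2j-1}}-\frac{p_{j+1}}{\sqrt{2j+3}}\Big).$$
So $q_j$ has degree $j+1$ and $\|q_j\|_2\le1/(j+1)$. The last claim follows because $\lambda_j$ increases with $j$. ∎

**Lemma A.2.** *If $\gamma_s\in\mathcal D$, then for every $Q:\{0,\dots,m\}\to\mathbb R$,*
$$\operatorname{Var}\Big(\frac1m\sum_iQ(V_i)\Big)\le\frac{L+4L^2}m|Q|_m^2.$$

*Proof.* Write $\gamma=\gamma_s$. After applying $F_{s00}$, the $X_l$ are uniform and the $X_i'$ have cdf $\gamma$. Let $D_0,\dots,D_m$ be the spacings of the uniform sample, and put $U_l=D_0+\dots+D_{l-1}$. Each $D_l$ has mean $1/(m+1)$.

Given $D$, the $V_i$ are independent and equal $l$ with probability $\gamma(U_{l+1})-\gamma(U_l)\le LD_l$. The expected conditional variance is therefore at most $L|Q|_m^2/m$. It remains to bound the variance of the conditional mean
$$Z(D)=\sum_{l=0}^mQ(l)\big[\gamma(U_{l+1})-\gamma(U_l)\big].$$
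Extend $\gamma$ to a $C^1$ function on $\mathbb R$. On the simplex,
$$\partial_iZ=Q(i)\gamma'(U_{i+1})+\sum_{l>i}Q(l)\big[\gamma'(U_{l+1})-\gamma'(U_l)\big].$$
Hence $|\partial_iZ|\le L|Q(i)|+L\sum_lD_l|Q(l)|$, and
$$\sum_iD_i(\partial_iZ)^2\le4L^2\sum_lD_lQ(l)^2.$$

Represent $D_i=\mathcal E_i/\Sigma$, where the $\mathcal E_i$ are independent standard exponentials with sum $\Sigma$. Then $\Sigma$ is independent of $D$ and $\mathbb E\Sigma^{-1}=1/m$. The tensorized Laguerre Poincaré inequality (Bakry et al., 2014) states that $\operatorname{Var}g(\mathcal E)\le\mathbb E\sum_i\mathcal E_i(\partial_ig)^2$ for bounded $C^1$ functions $g$. It yields
$$\operatorname{Var}Z\le\mathbb E\Big[\Sigma^{-1}\sum_iD_i\Big(\partial_iZ-\sum_lD_l\,\partial_lZ\Big)^2\Big]\le\frac1m\mathbb E\sum_iD_i(\partial_iZ)^2\le\frac{4L^2}m|Q|_m^2.\qquad∎$$

**Lemma A.3.** *Suppose $\gamma_s,F_s\in\mathcal D$ and $1\le K\le m$. For $r\in\{0,k\}$,*
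$$\|\mathbb E\hat\psi_s-\gamma_s\circ F_s\|_{(r)}\le CK^{-(k+1+r)},\tag{6}$$
$$\mathbb E\|\hat\psi_s-\mathbb E\hat\psi_s\|_2^2\le\frac Cm\Big(1+m^{-1/2}e^{12K^2/m}\Big).\tag{7}$$

*Proof.* Drop the index $s$ from $\gamma_s$, $F_s$ and the estimators. Given $X_i'$, the count $V_i$ is binomial with success probability $F_{s00}(X_i')$, a variable with cdf $\gamma$. Therefore
$$\mathbb E\hat c_j=\int q_j\,d\gamma=\int p_j\gamma=:c_j.$$
The count $W(y)$ is $\mathrm{Bin}(m,F(y))$ and is independent of the $\hat c_j$. Thus $\mathbb E\hat\psi=(\mathsf P_K\gamma)\circ F$.

Let $\|w\|_{C^r}\le1$ and $v=(w/F')\circ F^{-1}$. Since $r\le k$, we have $\|v\|_{C^r}\le C$. By orthogonality,
$$\int(\gamma\circ F-\mathbb E\hat\psi)\,w=\int(\gamma-\mathsf P_K\gamma)(v-\mathsf P_Kv).$$
Cauchy–Schwarz and (5) give (6).

Since $\int\beta_l=1/(m+1)$, Lemma A.1 gives $\int\mathbb E\hat\psi^2\,dF=\sum_{j<K}\lambda_j\mathbb E\hat c_j^2$. Consequently,
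$$\int\operatorname{Var}\hat\psi\,dF=\sum_{j<K}\big[\lambda_j\operatorname{Var}\hat c_j+(\lambda_j-1)c_j^2\big].$$
By (5) and $k\ge1$, we have $|c_j|\le C(j+1)^{-2}$. Lemmas A.1 and A.2, with $e^x-1\le xe^x$, bound the $j$-th term by
$$\frac{C}{m(j+1)^2}\,e^{12(j+1)^2/m}.$$
The terms with $j+1\le\sqrt m$ sum to at most $C/m$. The others sum to at most $Cm^{-3/2}e^{12K^2/m}$. Since $F'\ge1/L$, (7) follows. ∎

**Lemma A.4.** *For $\Phi_i,\tilde\Phi_i\in\mathcal D$ and $r\in\{0,k\}$,*
$$\|\Phi_1\circ\Phi_2^{-1}\circ\Phi_3-\tilde\Phi_1\circ\tilde\Phi_2^{-1}\circ\tilde\Phi_3\|_{(r)}\le C\sum_{i=1}^3\|\Phi_i-\tilde\Phi_i\|_{(r)}.$$

*Proof.* Join the two triples by a segment, which stays in $\mathcal D^3$. Let $\Delta_i$ be the differences of the endpoints. At a point $(\Phi_1,\Phi_2,\Phi_3)$ of the segment, put $R=\Phi_2^{-1}\circ\Phi_3$ and $\rho=\Phi_1'/\Phi_2'$. The derivative of $\Phi_1\circ R$ along the segment is
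$$\Delta_1\circ R-(\rho\Delta_2)\circ R+(\rho\circ R)\Delta_3.$$
Its integral against $w$ equals
$$\int\Delta_1v-\int\Delta_2\,\rho v+\int\Delta_3\,(\rho\circ R)w,\qquad v=(w\circ R^{-1})(R^{-1})'.$$
The maps $R$ and $R^{-1}$ have $C^{k+1}$ norm at most $C$, and $\|\rho\|_{C^k}\le C$. So all three weights have $C^r$ norm at most $C\|w\|_{C^r}$. Integrating along the segment proves the lemma. ∎

## B Indistinguishable Populations

We call the support of a function's Fourier transform its *spectrum*.

Let $\chi$ be a smooth, even, compactly supported function equal to $1$ near $0$. The inverse Fourier transform of $e^{-|t|}\chi(t/n)$ is the standard Cauchy density plus a Schwartz function with integral zero. That Schwartz function tends to zero in every Schwartz seminorm as $n\to\infty$. Fixing a large $n$ gives a probability density $f$ on $\mathbb R$ such that
$$f(x)\asymp(1+x^2)^{-1},\qquad |f'|+|f''|\le Cf,$$
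with spectrum in some interval $[-b,b]$. Let $\Lambda$ be its cdf. Also fix a nonzero real Schwartz function $A$ with spectrum in $[-b,b]$. Both $f$ and $A$ extend to entire functions that are bounded, with their derivatives, on horizontal strips.

For $M\ge1$ and a small $\varepsilon>0$, put $\delta=\varepsilon M^{-(k+1)}$. Define $\phi$ on $[0,1]$ by $\phi(0)=\phi(1)=0$ and
$$\phi(\Lambda(x))=\delta A(x)\cos(Mx).$$
Let $\bar\phi=\int_0^1\phi$, and choose $\sigma\in\{-1,1\}$ with $\sigma\bar\phi\ge0$. Set
$$\gamma_\pm=\mathrm{Id}\pm\phi,\qquad \Gamma(u)=u+\sigma M\int_0^u(\phi-\bar\phi).$$

**Lemma B.1.** *Fix a sufficiently small $\varepsilon$. For all $M$ above a constant $M_0$, the functions $\gamma_\pm$, $\Gamma$ and $\Gamma^{-1}$ belong to $\mathcal D$, and*
$$\|\phi\|_1\ge cM^{-(k+1)},\qquad\Big|\int\phi\,d\Gamma\Big|\ge cM^{-(2k+1)}.$$

*Proof.* Under $u=\Lambda(x)$, we have $d/du=f(x)^{-1}d/dx$. The function $1/f$ and its derivatives grow at most polynomially, while $A$ is Schwartz. Hence $\phi$ is smooth on $[0,1]$ and $\|\phi\|_{C^j}\le C_j\delta M^j$. It follows that $\gamma_\pm$, $\Gamma$ and $\Gamma^{-1}$ are within $C\varepsilon$ of the identity in $C^{k+1}$. They fix $0$ and $1$, so they lie in $\mathcal D$ for small $\varepsilon$.

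By the Riemann–Lebesgue lemma, $\delta^{-2}\|\phi-\bar\phi\|_2^2\to\frac12\int A^2f>0$ as $M\to\infty$. For large $M$, this gives $\|\phi\|_1\ge\|\phi\|_2^2/\|\phi\|_\infty\ge c\delta$ and
$$\Big|\int\phi\,d\Gamma\Big|=|\bar\phi|+M\|\phi-\bar\phi\|_2^2\ge cM\delta^2.\qquad∎$$

For $\xi\in\mathbb R$, let $B_\xi(u)=\Lambda(\Lambda^{-1}(u)-\xi)$. Consider states with baseline cdfs
$$F_{s00}=B_\xi,\qquad F_{s10}=\gamma_\pm\circ B_\xi.\tag{8}$$
These states have $\gamma_s=\gamma_\pm$ whatever the value of $\xi$. Let $P_\pm$ be the joint law of the $2m$ baseline observations when $\xi$ has density $\nu$.

**Lemma B.2.** *There is a constant $C_*\ge M_0$ with the following property. Let $1\le\ell\le m$ and $M=C_*\sqrt{m\ell}$.*

1. *If $\ell=m$ and $\nu=f$, then $P_+=P_-$.*
2. *If $\nu$ is the $\mathcal N(0,1/m)$ density, then $\mathrm{TV}(P_+,P_-)\le e^{-\ell}/2$.*

*Proof.* Apply $\Lambda^{-1}$ to all observations. For $z\in\mathbb C$ and $\omega\in\mathbb R$, define
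$$g(x;z,\omega)=f(x-z)+\delta\,\partial_x\big[A(x-z)\cos(Mx-\omega)\big].$$
Given $\xi$, the ineligible density is $f(x-\xi)$. The eligible density is $g(x;\xi,M\xi)$ under the plus sign and $g(x;\xi,M\xi+\pi)$ under the minus sign. Expand the likelihood as a trigonometric polynomial in $\omega$:
$$\prod_{i=1}^mf(x_i-z)\,g(x_i';z,\omega)=\sum_{|j|\le m}\mathcal L_j(z;\mathbf x)\,e^{\mathrm ij\omega}.\tag{9}$$
The densities of $P_+$ and $P_-$ then differ by
$$2\sum_{j\text{ odd}}I_j(\mathbf x),\qquad I_j(\mathbf x)=\int_{\mathbb R}\mathcal L_j(\xi;\mathbf x)\,e^{\mathrm ijM\xi}\,\nu(\xi)\,d\xi.\tag{10}$$

*Part 1.* For fixed $\mathbf x$, the function $\mathcal L_j(\cdot\,;\mathbf x)$ is a linear combination of products of $2m$ reflected translates of $f$, $A$ and $A'$. Thus $\mathcal L_jf$ is integrable, with spectrum in $[-(2m+1)b,(2m+1)b]$. If $C_*>3b$, then $M=C_*m>(2m+1)b$. Hence $I_j=0$ for every $j\ne0$.

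*Part 2.* We first show that, for real $\xi,\omega$ and $|\eta|\le1$,
$$\int|g(x;\xi+\mathrm i\eta,\omega)|\,dx\le1+C\eta^2,\tag{11}$$
with $C$ independent of $M$. Since $\delta M\le\varepsilon$ is small, at real $z=\xi$ the function $g$ is a probability density with $g\ge f(x-\xi)/2$. There $\partial_zg$ is real and $|\partial_zg|\le Cf(x-\xi)$. Therefore
$$|g+\mathrm i\eta\,\partial_zg|\le g+\frac{\eta^2(\partial_zg)^2}{2g}\le g+C\eta^2f(x-\xi).$$
To bound the Taylor remainder, use the Plancherel–Pólya inequality (Boas, 1954). It states that an integrable $h$ with spectrum in $[-b,b]$ satisfies $\|h(\cdot+\mathrm i\eta)\|_1\le e^{b|\eta|}\|h\|_1$. Applied to $f''$, $A''$ and $A'''$, it gives $\int|\partial_z^2g|\,dx\le C$ for $|\operatorname{Im}z|\le1$. The remainder thus has $L^1$ norm at most $C\eta^2$, which proves (11). Taking $\delta=0$ gives the same bound for $f$.

Each $\mathcal L_j$ is a Fourier coefficient of (9), so
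$$\int|\mathcal L_j(\xi+\mathrm i\eta;\mathbf x)|\,d\mathbf x\le(1+C\eta^2)^{2m}.$$
The integrand of $I_j$ is entire and has Gaussian decay on horizontal strips. Move its contour to $\operatorname{Im}z=\eta\operatorname{sgn}j$, where $\eta=\sqrt{\ell/m}\le1$. Since $|\nu(\xi\pm\mathrm i\eta)|=e^{m\eta^2/2}\nu(\xi)$, there is a constant $C_1$, independent of $C_*$, such that
$$\|I_j\|_1\le e^{C_1m\eta^2-|j|M\eta}=e^{(C_1-|j|C_*)\ell}.$$
If $C_*\ge C_1+4$, the $L^1$ norm of the difference in (10) is at most $8e^{-4\ell}\le e^{-\ell}$. ∎

We now complete (8) to two pairs of models. In both pairs, the observed outcome of every treated cell is uniform.

**Pair 0.** Control states have baseline (8) and $F_s=G_s=\mathrm{Id}$, so that $T^*_\pm=\gamma_\pm$. Every adopting state has $F_{s00}=F_s=\mathrm{Id}$ and $\gamma_s=\Gamma$. Its unobserved cdf is $G_s=H_\pm=\Gamma\circ\gamma_\pm^{-1}$.

**Pair 1.** All control cells are uniform, so that $T^*=\mathrm{Id}$. Adopting states have baseline (8) and $F_s=\Gamma^{-1}$. Their unobserved cdf is $G_s=H_\pm=\gamma_\pm\circ\Gamma^{-1}$.

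Assumptions 2 and 3 hold for every value of $\xi$, and the estimands do not depend on $\xi$. In Pair $a$, the sign affects the observations only through the baseline cells of arm $a$.

In Pair 1, $H_+-H_-=2\phi\circ\Gamma^{-1}$. In Pair 0, the same formula holds for $H_+^{-1}-H_-^{-1}$. Inverting two increasing homeomorphisms preserves their $L^1$ distance and reverses the sign of the integral of their difference. In both pairs, Lemma B.1 therefore gives
$$\|H_+-H_-\|_1=2\int|\phi|\,d\Gamma\ge cM^{-(k+1)},\qquad|\tau_+-\tau_-|=2\Big|\int\phi\,d\Gamma\Big|\ge cM^{-(2k+1)}.\tag{12}$$

## C Omitted Proofs

**Proof of Theorem 2.2.** *Upper bounds.* Use (4) with $K=m_a$. The expectation of $\hat\psi_s$ for a random state of arm $a$ depends only on the observed law. By (6), it is within $Cm_a^{-(k+1+r)}$ of $\Psi_a$ in $\|\cdot\|_{(r)}$. Two observationally equivalent models thus satisfy
$$\|\Psi_a-\tilde\Psi_a\|_{(r)}\le Cm_a^{-(k+1+r)}.$$
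They also share $\bar G$ and $\mu$. Apply Lemma A.4 to (3), with $r=0$ for $T^*$ and $H$, and with $r=k$ for $\tau$.

*Lower bounds.* Use Pair $a$ with $\nu=f$ and $M=C_*m_a$. The two models are observationally equivalent by Lemma B.2(1). Equation (12) gives the bounds for $H$ and $\tau$. In Pair 0, moreover,
$$\|T_+^*-T_-^*\|_1=2\|\phi\|_1\ge cm_0^{-(k+1)},$$
and all adopting states have the same four observed distributions under both signs. ∎

**Proof of Proposition 2.4.** Write $m=m_0$. Suppose that $T^*-\tilde T^*$ is not identically zero and has exactly $n\le m-1$ sign changes. After exchanging the models if necessary, there are $y_1<\dots<y_n$ in $(0,1)$ with
$$\big(T^*(y)-\tilde T^*(y)\big)\prod_{i\le n}(y-y_i)\ge0\quad\text{for all }y.$$
For an increasing homeomorphism $R$, let $J(R)$ be the expectation, for a random control state, of
$$\begin{aligned}
&\mathbf 1\{Y_1'\le R(Y_m)\}\prod_{i\le n}\big(\mathbf 1\{Y_i\le Y_m\}-\mathbf 1\{Y_i\le y_i\}\big)\\
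&\quad-\mathbf 1\{X_1'\le X_m\}\prod_{i\le n}\big(\mathbf 1\{X_i\le X_m\}-\mathbf 1\{Y_i\le y_i\}\big).
\end{aligned}$$
The function $J$ is the same in both models. Put $w_s(y)=\prod_{i\le n}(F_s(y)-F_s(y_i))$. Given the state, the first term has mean $\int(G_s\circ R)\,w_s\,dF_s$. The subtracted term has mean
$$\int_0^1\gamma_s(u)\prod_{i\le n}(u-F_s(y_i))\,du=\int(\gamma_s\circ F_s)\,w_s\,dF_s.$$
By (2), $J$ vanishes at the drift of either model. Computing in the first model,
$$0=J(T^*)-J(\tilde T^*)=\iint\big(G_s\circ T^*-G_s\circ\tilde T^*\big)\,w_s\,dF_s\,d\Pi_0(s).$$
Since $F_s$ and $G_s$ are strictly increasing, the integrand is nonnegative, and it is positive on an interval of $y$ for every state. This is a contradiction. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Fix an arm and omit its index. Put $\theta=1/(8k+5)$. The choice of $K$ gives $1\le K\le m$, $K\ge c\kappa$ and $12K^2/m\le\theta\ell+24$. By independence across states and (7),
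$$\mathbb E\|\hat\Psi-\mathbb E\hat\Psi\|_2^2\le\frac CN\big(1+m^{-1/2}e^{\theta\ell}\big).$$
If $e^{\theta\ell}\le\sqrt m$, this is at most $C/N$. Otherwise $\kappa\le m<e^{2\theta\ell}$, so that $\kappa^{4k+2}\le e^{(1-\theta)\ell}$. Since $N\ge e^{\ell-1}$, the bound is then at most $Ce^{-(1-\theta)\ell}\le C\kappa^{-(4k+2)}$.

Combining this with (6) gives, for $r\in\{0,k\}$,
$$\mathbb E\|\hat\Psi_a-\Psi_a\|_{(r)}\le C\big(N_a^{-1/2}+\kappa_a^{-(k+1+r)}\big).$$
Also $\mathbb E\|\hat G-\bar G\|_2\le N_0^{-1/2}$ and $\mathbb E|\hat\mu-\mu|\le N_1^{-1/2}$. The true functions lie in $\mathcal D$, so passing to a nearest element at most doubles each error, apart from the tolerance $1/N_a$. Equation (3) and Lemma A.4 yield
$$\mathbb E\|\hat H_r-H\|_{(r)}\le C\sum_a\big(N_a^{-1/2}+\kappa_a^{-(k+1+r)}\big).$$
The case $r=0$ is the bound for $H$. The case $r=k$ gives the bound for $\tau$, because $|\int(\hat H_k-H)|\le\|\hat H_k-H\|_{(k)}$.

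*Lower bounds.* We use Le Cam's two-point bound. Suppose the estimand is constant on the support of each of two priors, and its two values are at distance $\Delta$. If the two mixture laws of the data have total variation distance at most $1/2$, then the minimax risk is at least $\Delta/4$. It suffices to obtain each of the four terms separately.

For the term in $\kappa_a$, use Pair $a$ with $M=C_*\kappa_a$, drawing $\xi$ independently for each state of arm $a$. If $\log(eN_a)>m_a$, take $\nu=f$. The two mixture laws then coincide by Lemma B.2(1). Otherwise take the Gaussian $\nu$. By Lemma B.2(2), the total variation distance is at most $S_ae^{-\ell_a}/2\le1/(2e)$. In both cases, (12) gives the required separation.

For the term $N_a^{-1/2}$, make all observed cells uniform, except that in arm $a$
$$F_s(y)=F^\pm(y)=y\pm\zeta y(1-y),\qquad\zeta=\frac1{8\sqrt{N_a}}.$$
Assumption 2 then determines $H_\pm=(F^\pm)^{-1}$ if $a=0$, and $H_\pm=F^\pm$ if $a=1$. In both cases,
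$$\|H_+-H_-\|_1=|\tau_+-\tau_-|=\zeta/3.$$
The Kullback–Leibler divergence between the data laws is at most $8N_a\zeta^2=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. ∎

**Proof of Corollary 3.2.** Let $\alpha=2k+1$ for $\tau$ and $\alpha=k+1$ for $H$. By Theorem 3.1, the risk is $O(N^{-1/2})$ exactly when $N=O((m\ell)^\alpha)$. We always have $\ell\ge\log(em)$, so the condition $N=O((m\log(em))^\alpha)$ is sufficient. Conversely, $N=O((m\ell)^\alpha)$ implies $N=O(m^{2\alpha})$, and hence $\ell=O(\log(em))$. The condition is therefore necessary too. Dividing it by $m$ gives the statement. ∎

**Proof of Remark 3.5.** The upper bounds hold on any subclass, so only the lower bounds need checking. Condition the Gaussian prior on $|\xi|\le3$. This changes each state's law by at most $2e^{-9m_a/2}\le e^{-\ell_a}/10$ in total variation. The two mixtures thus remain within $0.7S_ae^{-\ell_a}<1/2$.

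The function $\Lambda$ differs from the Cauchy cdf by a Schwartz function. Hence $\Lambda\circ\tan$ is a smooth diffeomorphism from $[-\pi/2,\pi/2]$ onto $[0,1]$. In this coordinate, $B_\xi$ is the map $x\mapsto\arctan(\tan x-\xi)$. This map is smooth in $(x,\xi)$ up to the endpoints and has a positive $x$-derivative. For $|\xi|\le3$, the $B_\xi$ are therefore uniformly bounded in $C^{k+1}$, with first derivatives uniformly bounded below. Every cdf in the lower-bound constructions then lies in $\mathcal D$ once $L$ is large enough. ∎
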